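# Testing Approximate Markov Equivalence of Gaussian MAGs Is coNP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal ancestral graphs (MAGs) describe the conditional independencies of causal systems with latent variables. The constructive criterion of Wienöbst, Bannach, and Liśkiewicz [UAI 2022] decides in time $O(n^3)$ whether two MAGs on $n$ vertices are Markov equivalent. We ask whether such a test can be improved to tell *how far* from equivalent the graphs are. Our distance is the largest Kullback–Leibler divergence from a Gaussian distribution of one graph, with covariance matrix within spectral distance $\varepsilon$ of the identity, to the model of the other graph. For fixed $\varepsilon\le 1/4$, the yes/no answer of the cubic test determines this distance up to a factor $2^{O(n)}$. We prove that no polynomial-time algorithm achieves a factor $2^{o(n)}$ unless $\mathrm P=\mathrm{NP}$. This holds for MAGs that differ in a single edge mark and in which every vertex has $O(\varepsilon^{-2})$ children and siblings. With at most $\varepsilon^{-2}/900$ children and siblings, the underlying gap problem is solvable in cubic time. The hardness proof rests on an example in which dependence passes along arbitrarily long discriminating paths without decay.

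## 1 INTRODUCTION

A causal graph constrains observational data through the conditional independencies that it implies. If some variables are latent, these independencies are described by *maximal ancestral graphs* (MAGs) [Richardson and Spirtes, 2002]. Two MAGs that imply the same independencies are *Markov equivalent*.

Wienöbst et al. [2022] characterized this relation by a simple criterion, the *constructive-SRC*, and derived an $O(n^3)$ test from it. Besides adjacencies and unshielded colliders, the criterion inspects *discriminating paths*, which may be arbitrarily long.

A negative answer of the test means that the two models differ. It does not say whether a sample of realistic size could reveal the difference. Evans [2020] showed that, when effects are weak, the sample size needed to resolve a single discriminating path grows exponentially with its length. This suggests two improvements. One could ignore long discriminating paths and hope to retain a criterion for approximate equivalence. More ambitiously, one could look for any efficient algorithm that separates models that are far apart from models that are almost identical.

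We show that the first improvement fails and that the second is impossible unless $\mathrm P=\mathrm{NP}$. Both statements hold for Gaussian distributions that are close to white noise. Let $\operatorname{dist}_\varepsilon(G_1,G_2)$ be the largest Kullback–Leibler divergence from a covariance matrix $\Sigma$ of one graph with $\|\Sigma-I\|\le\varepsilon$ to the model of the other graph. For every fixed $\varepsilon\in(0,1/4]$ we obtain the following results.

1. **The criterion cannot be truncated** (Theorem 4.4). There are pairs of MAGs that violate the constructive-SRC only on paths of length $\Omega(n)$, but whose distance is bounded below by a positive constant.
2. **Approximate equivalence is intractable** (Theorem 5.5). It is NP-hard to distinguish distance $\Omega(1)$ from distance $2^{-\Omega(n)}$, even for MAGs that differ in one edge mark and have $O(\varepsilon^{-2})$ children and siblings per vertex.

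The second statement is our main contribution, and it is tight in two respects. The cubic test already approximates the distance within a factor $2^{O(n)}$, so its yes/no answer is optimal up to the constant in the exponent (Corollary 6.2). Moreover, with at most $\varepsilon^{-2}/900$ children and siblings per vertex, a truncated constructive-SRC decides the gap problem in time $O(n^3)$ (Corollary 6.3).

## 2 PRELIMINARIES

Our graphs have directed and bidirected edges only. We write $Pa(v)$, $Ch(v)$, $Si(v)$, and $An(v)$ for the parents, children, siblings, and ancestors of $v$, where $v\in An(v)$. A *source* is a vertex without parents; it may have siblings. The *fan-out* of a graph is $\max_v(|Ch(v)|+|Si(v)|)$. It does not restrict the number of parents. The length of a path is its number of edges.

An inner vertex of a path is a *collider* if both of its path edges have an arrowhead at it. On a *collider path*, all inner vertices are colliders. A path is *$m$-connecting* given $Z$ if its colliders lie in $An(Z)$ and its other inner vertices lie outside $Z$. Two vertices outside $Z$ are *$m$-separated* by $Z$ if no such path joins them.

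**Ancestral Graphs.** A graph is *ancestral* if it has no directed cycle and no vertex is an ancestor of one of its siblings. It is a MAG if, in addition, any two non-adjacent vertices are $m$-separated by some set. Equivalently, no two non-adjacent vertices are joined by an *inducing path*, that is, a collider path on which each inner vertex is an ancestor of an endpoint [Richardson and Spirtes, 2002, Section 4]. Hence, induced subgraphs of MAGs are MAGs.

**Fact 2.1.** *In an ancestral graph, non-adjacent vertices $u$ and $v$ are not joined by an inducing path if (a) one of them is a source, or (b) one is an ancestor of the other, or (c) no sibling of $u$ is an ancestor of $v$.*

*Proof.* Let $\langle u,w_1,\dots,w_p,v\rangle$ be inducing. The arrowhead at $w_1$ gives $w_1\notin An(u)$, so $w_1\in An(v)$. Likewise, $w_p\in An(u)\setminus An(v)$. This excludes (a) and (b). As $u\notin An(v)$, the first edge is $u\leftrightarrow w_1$, which excludes (c). □

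**Gaussian Models.** The model $\mathcal M(G)$ of an ancestral graph consists of the covariance matrices of the systems $X=BX+\xi$ with $\xi\sim\mathcal N(0,\Omega)$. Here $\Omega$ is positive definite, $B_{vu}\neq0$ only if $u\to v$, and $\omega_{uv}\ne0$ for $u\neq v$ only if $u\leftrightarrow v$. Thus,
$$\Sigma=T\Omega T^\top,\qquad T=(I-B)^{-1}.$$
The *total effect* $T_{vu}$ is the sum of the weights of the directed paths from $u$ to $v$. In an ancestral graph, the error $\xi_v$ is uncorrelated with the parents of $v$. Hence, row $v$ of $B$ holds the coefficients of the regression of $X_v$ on these parents.

For a MAG, $\mathcal M(G)$ is exactly the set of positive definite matrices whose Gaussian distributions satisfy all $m$-separations of $G$ [Richardson and Spirtes, 2002, Section 8]. In particular, Markov equivalent MAGs have the same model.

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_v$ for a standard basis vector. Partial covariances and partial correlations are denoted by $\sigma_{uv\cdot Z}$ and $\rho_{uv\cdot Z}$. Throughout, $0<\varepsilon\le1/4$ and
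$$\mathcal M_\varepsilon(G)=\{\Sigma\in\mathcal M(G):\|\Sigma-I\|\le\varepsilon\}.$$

**Fact 2.2.** *Let $\Sigma,\Sigma'$ be positive definite, and let $\mathrm{KL}(\Sigma\|\Sigma')$ be the divergence of the corresponding centered Gaussians.*

*(i) If $\|\Sigma-I\|\le\varepsilon$, then $|\sigma_{vv\cdot Z}-1|\le\varepsilon$ and $|\sigma_{uv\cdot Z}|\le\varepsilon$ for distinct $u,v\notin Z$. The coefficient vector of the regression of $X_v$ on $X_Z$ has norm at most $4\varepsilon/3\le1/3$.*

*(ii) If $\sigma'_{xy\cdot Z}=0$, then $\mathrm{KL}(\Sigma\|\Sigma')\ge\rho_{xy\cdot Z}^2/2$, where $\rho$ refers to $\Sigma$.*

*(iii) If all eigenvalues of both matrices are at least $1/2$, then $\mathrm{KL}(\Sigma\|\Sigma')\le2\|\Sigma-\Sigma'\|_F^2$.*

*Proof.* Principal submatrices and Schur complements keep their eigenvalues in $[1-\varepsilon,1+\varepsilon]$, and $\|\Sigma_{ZZ}^{-1}\Sigma_{Zv}\|\le\varepsilon/(1-\varepsilon)$. This gives (i). In (ii), the chain rule bounds the divergence from below by the conditional mutual information $-\frac12\ln(1-\rho_{xy\cdot Z}^2)$. For (iii), the divergences in both directions sum to $\frac12\operatorname{tr}\big(\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big)$. □

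**Definition 2.3.** *For MAGs $G_1,G_2$ on the same vertices, let*
$$\operatorname{dist}_\varepsilon(G_1,G_2)=\max_{\{i,j\}=\{1,2\}}\ \sup_{\Sigma\in\mathcal M_\varepsilon(G_i)}\ \inf_{\Sigma'\in\mathcal M(G_j)}\mathrm{KL}(\Sigma\|\Sigma').$$

Suppose that the distance is at most $\eta$ and that the data come from $\mathcal M_\varepsilon(G_1)$. By Pinsker's inequality, a valid test then needs $\Omega(1/\eta)$ samples to reject $G_2$ reliably. We study the following promise problem.

**Problem 2.4** (APPROX-MAG-EQUIVALENCE$(\varepsilon,s)$).

*Instance:* Two MAGs with $n$ vertices and fan-out at most $s$, whose distance $\operatorname{dist}_\varepsilon$ is at most $2^{-\sqrt n}$ or at least $1/n$.

*Question:* Is the distance at most $2^{-\sqrt n}$?

## 3 HISTORY

For DAGs, Markov equivalence is determined by adjacencies and unshielded colliders [Verma and Pearl, 1990]. Spirtes and Richardson [1996] extended this to MAGs by a condition on discriminating paths. Polynomial-time tests followed in the work of Ali et al. [2009] and Hu and Evans [2020].

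To state the constructive-SRC, we call each of the following a *conflict* of two MAGs:

- an edge of one graph whose endpoints are non-adjacent in the other graph;
- a collider path $\langle x,\dots,b,y\rangle$ of length at least two in one graph, with $x$ and $y$ non-adjacent and every inner vertex other than $b$ a parent of $y$, such that the other graph contains $b\to y$.

Conflicts of length two are unshielded colliders, and longer ones are discriminating paths.

**Theorem 3.1** (Corollary 4.4 in [Wienöbst et al., 2022]). *Two MAGs are Markov equivalent if, and only if, they have no conflict.*

Much less is known about quantitative versions. The closest work is by Evans [2020, Example 3.2 and Section 4.3]. He considers pairs of graphs that differ on one discriminating path and shows that, near independence, their Gaussian models agree to an order that grows with the length of the path. In that analysis the graphs are fixed and the neighborhood shrinks. We fix the neighborhood and let the graphs grow.

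Uhler et al. [2013] study the volume of nearly unfaithful parameters of DAGs, and Jog and Loh [2015] bound the divergence between undirected Gaussian models with different edge sets. Wahl and Runge [2025] define efficiently computable distances between MAGs, which count violated separations regardless of their strength. Mogensen [2023] proves that exact Markov equivalence is intractable for local independence graphs, a different model class. We are not aware of an earlier hardness result for approximate equivalence of MAGs.

Our proofs use three classical ideas. Deleting the negative entries of a Hadamard matrix of order $k$ increases its norm by a factor of order $\sqrt k$, an effect known from the theory of Schur multipliers [Bennett, 1977]. The autoregressive and moving-average parts of a linear system can cancel. Finally, we bound entries of an inverse by the conjugation argument of Combes and Thomas [1973].

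## 4 LONG DISCRIMINATING PATHS WITHOUT DECAY

We first reduce the comparison of two MAGs to one partial covariance in a single MAG. Let $H$ be a MAG with non-adjacent vertices $x$ and $b$ that have neither parents nor children, and let $Q$ be the set of its other vertices. Add a vertex $y$ and the edges $q\to y$ for all $q\in Q$. Adding $b\leftrightarrow y$ gives the graph $H^{\leftrightarrow}$, and adding $b\to y$ instead gives $H^{\to}$.

**Lemma 4.1.** *The graphs $H^{\leftrightarrow}$ and $H^{\to}$ are MAGs, and each of their conflicts contains a path from $x$ to $b$ in $H$. Moreover:*

*(i) If $|\sigma_{xb\cdot Q}|\le\eta$ for all $\Sigma\in\mathcal M_\varepsilon(H)$, then $\operatorname{dist}_\varepsilon(H^{\leftrightarrow},H^{\to})\le\eta^2$.*

*(ii) If $|\sigma_{xb\cdot Q}|\ge\eta$ for some $\Sigma\in\mathcal M_{\varepsilon/2}(H)$ with $\sigma_{xx}=\sigma_{bb}=1$, then $\operatorname{dist}_\varepsilon(H^{\leftrightarrow},H^{\to})\ge\varepsilon^2\eta^2/8$.*

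*Proof.* Both graphs are ancestral. The childless vertex $y$ is not an inner vertex of an inducing path, and its only non-neighbor is the source $x$. So both graphs are maximal. They differ only in the mark at $b$, so every conflict ends with $b\leftrightarrow y$ and starts at $x$.

The error of $y$ is the residual of its regression on its parents. The errors of $Q$ are linear combinations of $X_Q$, and the errors of $x$ and $b$ are $X_x$ and $X_b$. Therefore, a positive definite $\Sigma$ lies in $\mathcal M(H^{\leftrightarrow})$ exactly if its restriction to $H$ lies in $\mathcal M(H)$ and $\sigma_{xy\cdot Q}=0$. For $H^{\to}$, the last condition becomes $\sigma_{xy\cdot Q\cup\{b\}}=0$. The two quantities are related by
$$\sigma_{xy\cdot Q\cup\{b\}}=\sigma_{xy\cdot Q}-\sigma_{xb\cdot Q}\,\sigma_{by\cdot Q}/\sigma_{bb\cdot Q}.\tag{1}$$

For (i), let $\Sigma$ lie in $\mathcal M_\varepsilon$ of either graph. One of the two quantities vanishes. By (1) and Fact 2.2(i), the other has a value $\zeta$ with $|\zeta|\le\min\{\eta/3,1/12\}$. Subtract $\zeta$ from $\sigma_{xy}$ and $\sigma_{yx}$. The new matrix has eigenvalues at least $2/3$ and lies in the other model. By Fact 2.2(iii), the divergence is at most $4\zeta^2\le\eta^2$.

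For (ii), extend $\Sigma$ by $\sigma_{yy}=1$ and $\sigma_{by}=\varepsilon/2$, with all other covariances of $y$ equal to zero. This matrix lies in $\mathcal M_\varepsilon(H^{\leftrightarrow})$. The conditional variances of $x$, $b$, and $y$ are at most one, so (1) gives $|\rho_{xy\cdot Q\cup\{b\}}|\ge\varepsilon\eta/2$. Now apply Fact 2.2(ii). □

**The Amplifier.** Let $k$ be the least power of two with $k\ge1600/\varepsilon^2$, and put
$$\gamma=\varepsilon/10,\qquad \delta=\varepsilon/50,\qquad g=\gamma\sqrt k/2\ge2 .$$
Fix a Hadamard matrix $\chi\in\{\pm1\}^{k\times k}$, so that $\chi\chi^\top=kI$.

The *amplifier of depth $L$* has layers $\Lambda_1,\dots,\Lambda_L$, each a copy of $\{1,\dots,k\}\times\{\pm1\}$, and a *port* $\Lambda_0$, which is a copy of $\{1\}\times\{\pm1\}$. The vertices $(j,+1)$ and $(j,-1)$ of a layer are *twins*. For $u=(j,\tau)\in\Lambda_{i-1}$ and $v=(j',\tau')\in\Lambda_i$, let
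$$W_{vu}=\tau'\chi_{j'j}\,\frac{\gamma}{2\sqrt k}.$$
All other entries of $W$ are zero. We insert $u\to v$ if $W_{vu}>0$ and $u\leftrightarrow v$ if $W_{vu}<0$. In addition, each of $\Lambda_1,\dots,\Lambda_L$ is a bidirected clique.

Write $W=W^+-W^-$ for the decomposition into the entrywise positive and negative parts. Let $\lambda=\mathbf 1_{\Lambda_L}/\sqrt{2k}$ be the normalized indicator vector of the last layer.

**Lemma 4.2.** *The amplifier is ancestral and has the following properties.*

*(i) $W^+W=0$, $\lambda^\top W=0$, and $\|W\|\le\gamma$.*

*(ii) For $u\in\Lambda_0$ and $1\le i\le L$, the vector $(W^+)^ie_u$ is supported on $\Lambda_i$, has coordinate sum $g^i$, and has norm at most $g^i/\sqrt k$.*

*(iii) Both port vertices are ancestors of every non-source. Any two non-sources are adjacent, or one is an ancestor of the other.*

*Proof.* Each directed edge advances exactly one layer, so the graph is ancestral.

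Twins have equal columns in $W^+$ and opposite rows in $W$. This gives both identities in (i). The blocks of $W$ occupy disjoint rows and columns, and each is a submatrix of $\frac{\gamma}{2\sqrt k}\,\chi\otimes\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$, which has norm $\gamma$.

Every vertex outside $\Lambda_L$ has exactly one child in each twin pair of the next layer, with weight $g/k$. By induction, the nonnegative vector $(W^+)^ie_u$ has sum $g^i/k$ on each of the $k$ pairs of $\Lambda_i$. This gives (ii).

A non-source $v\in\Lambda_i$ has both twins of some pair of $\Lambda_{i-1}$ as parents. If $i=1$, this pair is the port. If $i\ge2$, every vertex of $\Lambda_{i-2}$ is a parent of one of these twins, and so $\Lambda_0\cup\dots\cup\Lambda_{i-2}\subseteq An(v)$. Non-sources in equal or consecutive layers are adjacent. This gives (iii). □

The directed edges thus multiply a signal by $g\geq 2$ per layer. The identity $W^+W=0$ lets correlated errors cancel the amplification of the system's own noise. The next lemma makes this precise, and it allows a further graph in front of the port.

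**Lemma 4.3.** *Let $J$ be an ancestral graph that contains an amplifier of depth $L$, and let $R$ be the set of its vertices outside $\Lambda_1\cup\dots\cup\Lambda_L$. Assume the following.*

- *The vertices of $R$ have ranks in $\{1,\dots,K\}$, and exactly the port vertices have rank $K$.*
- *Each $v\in R\setminus\Lambda_0$ is assigned a child $v'\in R$ of rank $\operatorname{rk}(v)+1$ and a sibling $v''\in R$ of rank greater than $\operatorname{rk}(v)$. No vertex is assigned more than four times in either role.*
- *$2^L\delta^{K-1}\ge2\sqrt k$.*

*Let $u\in R$ have rank $1$. Then there is $\Sigma\in\mathcal M_{\varepsilon/4}(J)$ with $\Sigma\lambda=\lambda$ and $B\lambda=0$ such that $\alpha=Te_u/\|Te_u\|$ satisfies $\alpha^\top\lambda\ge1/2$.*

*Proof.* Define matrices $B_R$ and $F_R$ whose only nonzero entries are
$$(B_R)_{v'v}=\delta,\qquad (F_R)_{v''v}=\delta^{\operatorname{rk}(v'')-\operatorname{rk}(v)}\qquad(v\in R\setminus\Lambda_0).$$
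Each has at most one nonzero entry per column and four per row, so its norm is at most $2\delta$. Put
$$B=B_R+W^+,\qquad F=F_R+W^-,\qquad \Omega=(I-F)(I-F)^\top .$$
The matrix $F$ is nilpotent and supported on bidirected edges. Each of its columns has at most one nonzero entry or is supported on a bidirected clique. Hence, $\Omega$ is admissible, and $\Sigma=YY^\top$ lies in $\mathcal M(J)$, where
$$Y=T(I-F)=I+TW+T(B_R-F_R).$$

We evaluate the last two terms. We have $B_RW=0$ because the rows of $W$ in $R$ vanish. With Lemma 4.2(i), this gives $BW=0$, so $TW=W$.

Next, let $D=(I-B_R)^{-1}(B_R-F_R)$. Let $a_v=\delta^{K-\operatorname{rk}(v)}$ on $R$ and $a_v=0$ elsewhere. By construction,
$$a^\top(I-B_R)=\mathbf 1_{\Lambda_0}^\top=a^\top(I-F_R).$$
Therefore, $\mathbf 1_{\Lambda_0}^\top D=a^\top(B_R-F_R)=0$. The nonzero rows of $D$ lie in $R$. Among the columns of $W^+$ indexed by $R$, only the two port columns are nonzero, and they are equal. Hence, $W^+D=0$. This gives $(I-B)D=B_R-F_R$, and so
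$$Y=I+W+D.$$

We have $\|D\|\le4\delta/(1-2\delta)\le\gamma$. As $W$ and $D$ occupy disjoint rows and disjoint columns, $\|Y-I\|\le\gamma$. Thus, $\|\Sigma-I\|\le2\gamma+\gamma^2\le\varepsilon/4$. Moreover, $B\lambda=0$ and $Y\lambda=Y^\top\lambda=\lambda$, so $\Sigma\lambda=\lambda$.

Finally, $Te_u=\sum_iB^ie_u$ is a sum of vectors with disjoint supports. For $i\le K-1$, the $i$-th one is $\delta^i$ times a basis vector, which for $i=K-1$ belongs to the port. Put $A=\delta^{K-1}g^L/\sqrt k\ge2$. Lemma 4.2(ii) and $g\ge2$ yield
$$\|Te_u\|^2\le2+\tfrac43A^2\le2A^2,\qquad \lambda^\top Te_u=A/\sqrt2 .$$
Hence, $\alpha^\top\lambda\ge1/2$. □

We will extend such matrices by *terminals*. These are new, mutually uncorrelated variables of variance one whose vertices have neither parents nor children. If a terminal has covariance vector $f$ with the old variables, it has covariance vector $(I-B)f$ with the old errors. Now $(I-B)\alpha$ is a multiple of $e_u$, and $(I-B)\lambda=\lambda$. So a sibling of $u$ may receive a multiple of $\alpha$, and a sibling of all of $\Lambda_L$ may receive a multiple of $\lambda$. The extended matrix then lies in the model, provided that it is positive definite.

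**Theorem 4.4.** *Let $0<\varepsilon\le1/4$ and $L\ge\log_2(2\sqrt k)$. There are two MAGs with $2kL+5$ vertices and fan-out at most $20000/\varepsilon^2$ that differ in one edge mark, have no conflict of length at most $L$, and satisfy $\operatorname{dist}_\varepsilon\ge2^{-17}\varepsilon^6$.*

*Proof.* Let $H$ consist of the amplifier, an edge $x\leftrightarrow u$ for one port vertex $u$, and the edges $b\leftrightarrow v$ for all $v\in\Lambda_L$. It is a MAG by Lemma 4.2(iii) and Fact 2.1. The graphs $H^{\leftrightarrow}$ and $H^{\to}$ have fan-out at most $6k<20000/\varepsilon^2$. By Lemma 4.1, each of their conflicts visits every layer.

Apply Lemma 4.3 to the amplifier, with $R=\Lambda_0$ and $K=1$. Add $x$ and $b$ as terminals with covariance vectors $\varepsilon\alpha/8$ and $\varepsilon\lambda/8$. The resulting matrix lies in $\mathcal M_{\varepsilon/2}(H)$, and
$$|\sigma_{xb\cdot Q}|=\frac{\varepsilon^2}{64}\,\big|\alpha^\top\Sigma_{QQ}^{-1}\lambda\big|=\frac{\varepsilon^2}{64}\,\alpha^\top\lambda\ge\frac{\varepsilon^2}{128}.$$
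Lemma 4.1(ii) completes the proof. □

## 5 HARDNESS OF TESTING APPROXIMATE EQUIVALENCE

The previous section shows that the length of the shortest conflict is not a reliable estimate of the distance. We now rule out every efficient estimate.

Satisfiability is NP-complete for CNF formulas with at most three literals per clause and at most three occurrences per variable [Tovey, 1984]. Given such a formula $\varphi$, let $P$ contain both literals of each variable. Let $\mathcal C_1$ be the family of clauses, viewed as subsets of $P$, and let $\mathcal C_2$ be the family of complementary pairs of literals. Then:

> $\varphi$ is satisfiable if, and only if, there are disjoint sets $P_1,P_2\subseteq P$ such that $P_h$ meets every member of $\mathcal C_h$ for $h=1,2$.

Indeed, the true and the false literals of a satisfying assignment are such sets. Conversely, $P_1$ contains no complementary pair, so all of its literals can be made true.

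The graph that we build has two sides. On each, a signal is first attenuated and then restored by an amplifier. This is possible only if the noise entering in between is cancelled. Cancelling it on side $h$ requires a literal from every member of $\mathcal C_h$, and the two sides compete for the literals.

**The Construction.** Let $r=|\mathcal C_1|+|\mathcal C_2|$. Give the members $C$ of the two families distinct positions $\operatorname{pos}(C)\in\{0,\dots,r-1\}$. Give the literals distinct positions $\operatorname{pos}(p)\in\{r+1,\dots,r+|P|\}$. Let $m$ be the larger of $r+|P|+2$ and a sufficiently large constant depending on $\varepsilon$. Put
$$N=m^2,\qquad K=2m^2,\qquad i_j=N+jm\quad(0\le j\le m).$$
Choose $L$ as a constant multiple of $K$ with $2^L\delta^{K-1}\ge2\sqrt k$.

The graph $H_\varphi$ has a *shared* vertex $p^j$ for each $p\in P$ and $0\le j<m$. Each side $h\in\{1,2\}$ has its own *private* vertices, and its edges are as follows. We omit the index $h$ on vertices when the side is clear.

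1. **Ladder.** There are vertices $u_i,z_i$ for $1\le i\le K$. For $i<K$, insert $u_i\to u_{i+1}$, $z_i\to u_{i+1}$, $u_i\leftrightarrow z_{i+1}$, and $z_i\leftrightarrow z_{i+1}$.
2. **Sets.** For $0\le j<m$ and $C\in\mathcal C_h$, let $i=i_j+\operatorname{pos}(C)$. Delete $u_i\leftrightarrow z_{i+1}$. For each $p\in C$, add a new *occurrence vertex* $o$ with $u_i\leftrightarrow o\leftrightarrow p^j$ and $o\to u_{i+2}$.
3. **Literals.** For $0\le j<m$ and $p\in P$, let $i=i_j+\operatorname{pos}(p)$. Insert $p^j\to u_{i+1}$ and $p^j\leftrightarrow z_{i+1}$.
4. **Amplifier.** Attach an amplifier of depth $L$ with port $\{u_K,z_K\}$.

Finally, add vertices $x$, $b$, and $t$. Make $x$ a sibling of $u_1$ on side 1, make $b$ a sibling of $u_1$ on side 2, and make $t$ a sibling of all vertices in the last layers of both amplifiers. As before, $Q$ contains all vertices but $x$ and $b$. Let $n$ be the number of vertices of $H_\varphi^{\leftrightarrow}$. For fixed $\varepsilon$, we have $n=\Theta(m^2)$.

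**Lemma 5.1.** *$H_\varphi$ is a MAG with fan-out less than $6k$.*

*Proof.* An amplifier vertex has at most $6k-1$ children and siblings, $t$ has $4k$, and every other vertex has at most ten.

The graph is acyclic, and the amplifiers are ancestral. Every remaining bidirected edge joins two sources, or is incident to $t$, or joins some $u_i$ to a source whose children come after $u_i$. Hence, $H_\varphi$ is ancestral.

Every non-source is a vertex $u_i$ or lies in an amplifier. By Lemma 4.2(iii), two non-sources on the same side are adjacent, or one is an ancestor of the other. Every sibling of a non-source is private to the same side or equals $t$, so it has no descendant on the other side. Fact 2.1 now gives maximality. □

**Lemma 5.2.** *If $\varphi$ is satisfiable, then some $\Sigma\in\mathcal M_{\varepsilon/2}(H_\varphi)$ with $\sigma_{xx}=\sigma_{bb}=1$ satisfies $|\sigma_{xb\cdot Q}|\ge2^{-14}\varepsilon^4$.*

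*Proof.* Take disjoint sets $P_1,P_2$ as above. Let $R_h$ consist of the ladder of side $h$, all $p^j$ with $p\in P_h$, and, for each $j$ and $C\in\mathcal C_h$, one occurrence vertex of a literal in $C\cap P_h$.

Each vertex of $R_h$ outside the port has a unique child $u_{i+1}$ in $R_h$. We assign this child to it and give it rank $i$. We assign siblings as follows. A vertex $u_i$ affected by step 2 receives its chosen occurrence vertex, and that vertex receives its literal $p^j$. Every other vertex of rank $i<K$ receives $z_{i+1}$. Ranks increase along these assignments because $\operatorname{pos}(p)\ge\operatorname{pos}(C)+2$, and no vertex is assigned more than four times in either role.

Lemma 4.3, applied to $R_h$ and its amplifier with $u=u_1$, yields $\Sigma_h$, $\alpha_h$, and $\lambda_h$. The two vertex sets are disjoint. We take the direct sum of $\Sigma_1$, $\Sigma_2$, and an identity matrix on the unused vertices of $Q'=Q\setminus\{t\}$. Then we add $x$, $b$, and $t$ as terminals with covariance vectors
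$$\varepsilon\alpha_1/8,\qquad \varepsilon\alpha_2/8,\qquad \varepsilon(\lambda_1+\lambda_2)/8 .$$
These three columns have Frobenius norm $\varepsilon/4$, so the result lies in $\mathcal M_{\varepsilon/2}(H_\varphi)$.

As in Theorem 4.4, $|\sigma_{xt\cdot Q'}|$ and $|\sigma_{bt\cdot Q'}|$ are at least $\varepsilon^2/128$. Also, $\sigma_{xb\cdot Q'}=0$ and $\sigma_{tt\cdot Q'}\le1$. Conditioning on $t$ gives $|\sigma_{xb\cdot Q}|\ge(\varepsilon^2/128)^2$. □

For the converse, we must control every matrix in the model. Fix $\Sigma\in\mathcal M_\varepsilon(H_\varphi)$ with parameters $B$ and $\Omega$. The *spine* of side $h$ consists of its vertices $u_1,\dots,u_K$ and its layers $\Lambda_1,\dots,\Lambda_L$. Let $T_h(v)$ be the restriction of $Te_v$ to this spine, and let $a_h(v)=\|T_h(v)\|$. This number measures the total effect of $v$ on side $h$. It is zero for the private vertices of the other side.

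**Lemma 5.3.** *If $\varphi$ is unsatisfiable, then $a_h(u_N)<16$ on at least one side $h$.*

*Proof.* We collect three estimates. First, $T\Omega=\Sigma(I-B)^\top$. By Fact 2.2(i), each column of this matrix has norm at most $\frac54\sqrt{1+1/9}<2$. Hence, for every vertex $v$ and both sides $h$,
$$\Big\|\omega_{vv}T_h(v)+\sum_{w\in Si(v)}\omega_{vw}T_h(w)\Big\|\le2.\tag{2}$$

Second, $\omega_{vv}=\sigma_{vv\cdot Pa(v)}$, and $\omega_{vw}=\sigma_{vw\cdot Pa(v)}$ if $w$ is a source and a sibling of $v$. Therefore,
$$\omega_{vv}\ge\tfrac34,\qquad |\omega_{vw}|\le\tfrac14\ \text{ if $v\leftrightarrow w$ has a source as an endpoint.}\tag{3}$$

Third, $Te_v=e_v+\sum_{w\in Ch(v)}B_{wv}Te_w$ and $|B_{wv}|\le1/3$. So $a_h(u_i)\le1+a_h(u_{i+1})/3$ for $i<K$, which implies
$$a_h(u_i)\ge\tfrac32\ \Longrightarrow\ a_h(u_{i'})\ge a_h(u_i)\quad\text{for all } i\le i'\le K.\tag{4}$$

Let $\mu_j$ be the minimum of $a_h(u_{i_j})$ over the two sides. We claim that, for $j<m$,
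$$\mu_j\ge16\ \Longrightarrow\ \mu_{j+1}\ge\mu_j^2/8.\tag{5}$$
Assume $\mu_j\ge16$, and let $P_h=\{p\in P:a_h(p^j)\ge\mu_j\}$.

*The set $P_h$ meets every $C\in\mathcal C_h$.* Let $i=i_j+\operatorname{pos}(C)$ and $A=a_h(u_i)$. By (4), $A\ge\mu_j$. The siblings of $u_i$ are its at most three occurrence vertices. By (2) and (3), one of them satisfies $\frac34A\le2+\frac34a_h(o)$. This vertex $o$ has exactly two siblings, namely $u_i$ and some $p^j$ with $p\in C$. Applying (2) and (3) to $o$ gives
$$\tfrac34A-2\le\tfrac34a_h(o)\le2+\tfrac14A+\tfrac14a_h(p^j).$$
Thus, $a_h(p^j)\ge2A-16\ge\mu_j$, and so $p\in P_h$.

*A literal used by both sides forces larger effects.* Since $\varphi$ is unsatisfiable, there is $p\in P_1\cap P_2$. Fix a side $h$, and let $\bar h$ be the other one. The vertex $p^j$ has at most four siblings on side $h$: at most three occurrence vertices and one ladder vertex.

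Let $w$ be one of them. Both $w$ and all of its siblings other than $p^j$ are private to side $h$. So (2), applied to $w$ and $\bar h$, reads $|\omega_{wp^j}|\,a_{\bar h}(p^j)\le2$. Hence, $|\omega_{wp^j}|\le2/\mu_j$. Now (2), applied to $p^j$ and $h$, gives
$$\tfrac34\mu_j\le2+\frac{8}{\mu_j}\max_w a_h(w),$$
where $w$ ranges over these siblings. As $\mu_j\ge16$, one of them has $a_h(w)\ge\mu_j^2/16$.

This vertex $w$ lies outside the spine, and its only child is some $u_i$ with $i\le i_{j+1}$. Therefore, $a_h(u_i)\ge3a_h(w)\ge\mu_j^2/8$. By (4), the same bound holds for $a_h(u_{i_{j+1}})$. As $h$ was arbitrary, (5) follows.

If $\mu_0\ge16$, iterating (5) yields $\mu_m\ge8\cdot2^{2^m}$. However, each entry of $T$ is a sum over at most $2^n$ paths whose weights have absolute value at most one. So $\mu_m\le n2^n$. Since $n=O(m^2)$ and $m$ is large, this is a contradiction. □

**Lemma 5.4.** *If $\varphi$ is unsatisfiable, then every $\Sigma\in\mathcal M_\varepsilon(H_\varphi)$ satisfies $|\sigma_{xb\cdot Q}|\le4\kappa^{-N}$, where $\kappa=1.004$.*

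*Proof.* Suppose that the bound of Lemma 5.3 holds on side 1. For side 2, exchange the roles of $x$ and $b$. Partition the vertices into levels: $V_0=\{x\}$, $V_i=\{u_i,z_i\}$ on side 1 for $1\le i<N$, and $V_N$ for all remaining vertices. Let $E=\Sigma-I$, with blocks $E_{ji}$. We claim that
$$\|E_{ji}\|\le36\cdot3^{-|j-i|}.\tag{6}$$

This is clear for $|j-i|\le1$. By symmetry, let $j\ge i+2$, and take $v\in V_i$ and $w\in V_j$. The variable $X_v$ is correlated only with errors of vertices in $V_0\cup\dots\cup V_{i+1}$. Every directed path from this set to $w$ contains $u_{i+2}$. Hence, $X_w-T_{w,u_{i+2}}X_{u_{i+2}}$ involves none of these errors, and
$$\sigma_{wv}=T_{w,u_{i+2}}\,\sigma_{u_{i+2},v}.$$
The vector $(\sigma_{u_{i+2},v})_{v\in V_i}$ has norm at most $1/4$. The vector $(T_{w,u_{i+2}})_{w\in V_j}$ has norm at most $3^{-(j-i-2)}$ if $j<N$. If $j=N$, its norm is at most $3^{-(N-i-2)}a_1(u_N)$, where $a_1(u_N)<16$. This proves (6).

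Let $\Theta$ be the diagonal matrix with entries $\kappa^i$ on $V_i$. Summing over the block diagonals gives
$$\|\Theta E\Theta^{-1}-E\|\le36\sum_{d\ge1}3^{-d}(\kappa^d-\kappa^{-d})=36\Big(\frac{\kappa}{3-\kappa}-\frac1{3\kappa-1}\Big)<\frac14 .$$
Thus, $\|\Theta E\Theta^{-1}\|\le1/2$ and $\|\Theta\Sigma^{-1}\Theta^{-1}\|\le2$. The entry $(b,x)$ yields $|(\Sigma^{-1})_{bx}|\le2\kappa^{-N}$.

Finally, $|\sigma_{xb\cdot Q}|$ equals $|(\Sigma^{-1})_{bx}|$ times the determinant of the covariance matrix of $(X_x,X_b)$ given $X_Q$. This determinant is at most $(5/4)^2<2$. □

**Theorem 5.5.** *For every fixed $\varepsilon\in(0,1/4]$ there is $c>0$ such that it is NP-hard to distinguish pairs of $n$-vertex MAGs with*
$$\operatorname{dist}_\varepsilon\ge2^{-31}\varepsilon^{10}\qquad\text{from pairs with}\qquad \operatorname{dist}_\varepsilon\le2^{-cn}.$$
*This holds even if the graphs differ in one edge mark and have fan-out at most $20000/\varepsilon^2$. In particular, APPROX-MAG-EQUIVALENCE$(\varepsilon,s)$ is coNP-hard for $s\ge20000/\varepsilon^2$.*

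*Proof.* Map $\varphi$ to the pair $H_\varphi^{\leftrightarrow},H_\varphi^{\to}$, which takes polynomial time. By Lemmas 4.1 and 5.1, these are MAGs with fan-out at most $6k$. If $\varphi$ is satisfiable, Lemmas 5.2 and 4.1(ii) give the lower bound. Otherwise, Lemmas 5.4 and 4.1(i) bound the distance by $16\kappa^{-2N}$, and $N=\Omega(n)$. □

## 6 WHAT THE CONSTRUCTIVE CRITERION ACHIEVES

We now show that the gap and the fan-out in Theorem 5.5 have the right order. For the upper bound below, we use the observation of Evans [2020] that two models which coincide on many submodels must agree to high order. We need a version whose constants are uniform over the graphs.

**Lemma 6.1.** *Let $G_1,G_2$ be non-equivalent MAGs with $n$ vertices and fan-out at most $s$, and let $\ell$ be the length of a shortest conflict.*

*(i) $\operatorname{dist}_\varepsilon(G_1,G_2)\ge\frac12(\varepsilon/2)^{2\ell}$.*

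*(ii) If $\theta=15\varepsilon\sqrt s\le1$, then $\operatorname{dist}_\varepsilon(G_1,G_2)\le18n^2\theta^{2\ell}$.*

*Proof.* A conflict of two induced subgraphs on the same vertices is a conflict of the whole graphs. By Theorem 3.1,
$$G_1[S]\text{ and }G_2[S]\text{ are Markov equivalent whenever }|S|\le\ell.\tag{7}$$

(i) Let $\pi$ be a shortest conflict, say a path from $x$ to $y$ in $G_1$ with vertex set $S$. Let $\Sigma$ have unit diagonal, entries $\varepsilon/2$ on the edges of $\pi$, and zeros elsewhere. Any directed edge of $\pi$ leaves an endpoint. If we give these edges the coefficient $\varepsilon/2$, the errors are correlated only along the bidirected edges of $\pi$. So $\Sigma\in\mathcal M_\varepsilon(G_1)$.

The vertices $x$ and $y$ are non-adjacent in $G_2$, so some $Z$ separates them in $G_2[S]$. We claim that $Z=S\setminus\{x,y\}$. Otherwise, let $v$ be the first inner vertex of $\pi=\langle x,\dots,b,y\rangle$ outside $Z$.

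- If $v\ne b$, follow $\pi$ to $v$ and append $v\to y$. This path is $m$-connecting in $G_1[S\setminus\{b\}]$ given $Z\setminus\{b\}$. By (7), there is such a path in $G_2[S\setminus\{b\}]$, and it is $m$-connecting in $G_2[S]$ given $Z$.
- If $v=b$, then $x$ and $b$ are $m$-connected given $Z$ in $G_1[S\setminus\{y\}]$, and by (7) also in $G_2[S\setminus\{y\}]$. Appending $b\to y$ connects $x$ and $y$ in $G_2[S]$.

Both cases are contradictions. The corner cofactor of the tridiagonal matrix $\Sigma_{SS}$ has absolute value $(\varepsilon/2)^\ell$, and its principal minors are at most one. Hence, $|\rho_{xy\cdot Z}|\ge(\varepsilon/2)^\ell$.

Now let $Z^*$ separate $x$ and $y$ in $G_2$. Then $Z^*\cap S$ separates them in $G_2[S]$, so $Z^*\cap S=S\setminus\{x,y\}$ by the claim. Under $\Sigma$, the variables outside $S$ are independent of $X_S$. Thus, $\rho_{xy\cdot Z^*}=\rho_{xy\cdot Z}$, and Fact 2.2(ii) applies.

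(ii) Let $\Sigma\in\mathcal M_\varepsilon(G_1)$. For $i=1,2$, let $B_i$ hold the coefficients of the regressions on the parents in $G_i$, and let $\Omega_i=(I-B_i)\Sigma(I-B_i)^\top$. Obtain $\Omega_i^\circ$ by setting the off-diagonal entries of non-siblings in $G_i$ to zero. Note that $\Omega_1^\circ=\Omega_1$.

The rows of $B_i$ have norm at most $4\varepsilon/3$, and its columns have at most $s$ nonzero entries. So $\|B_i\|\le\frac43\varepsilon\sqrt s=4\theta/45$.

For siblings $u,v$, expanding $(\Omega_i)_{uv}$ gives $\sigma_{uv}$ and three further terms. Two are inner products of a row of $B_i$ with off-diagonal entries of a column of $\Sigma$. The third is the covariance of two fitted values, each of variance at most $4\varepsilon^2/3$. All three are therefore at most $4\varepsilon^2/3$ in absolute value. Bounding absolute row sums, we get
$$\|\Omega_i^\circ-I\|\le\varepsilon+\varepsilon\sqrt s+4\varepsilon^2s\le\theta/5 .$$

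For complex $z$ with $|z|\le1/\theta$, let
$$\Sigma(z)=(I-zB_1)^{-1}\big(I+z(\Omega_1-I)\big)(I-zB_1)^{-\top}.$$
Then $\|\Sigma(z)-I\|\le(45/41)^2\cdot\frac65-1<\frac12$. Fix distinct non-siblings $u,v$ of $G_2$. Let $f(z)$ be the rational expression for $(\Omega_2)_{uv}$, evaluated at $\Sigma(z)$. The regression vectors at $\Sigma(z)$ have norm at most one, so $f$ is holomorphic and $|f|\le3$ on the disc.

We show that $f$ vanishes to order at least $\ell$ at zero. Expand $(\Omega_2)_{uv}$ as a power series in the free entries of $B_1$ and $\Omega_1-I$. A monomial of degree less than $\ell$ involves fewer than $\ell$ edges. Set the parameters of all other edges to zero. The covariance matrix is then block diagonal with blocks of size at most $\ell$. By (7), it lies in $\mathcal M(G_2)$ for all small real values of the remaining parameters. So the restricted series vanishes, and the monomial has coefficient zero.

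The Schwarz lemma now gives $|f(1)|\le3\theta^\ell$. The matrix $\Sigma'=(I-B_2)^{-1}\Omega_2^\circ(I-B_2)^{-\top}$ lies in $\mathcal M(G_2)$. By the norm bounds above, the eigenvalues of $\Omega_2$ and $\Omega_2^\circ$ exceed $1/2$. Fact 2.2(iii) yields
$$\mathrm{KL}(\Sigma\|\Sigma')=\mathrm{KL}(\Omega_2\|\Omega_2^\circ)\le18n^2\theta^{2\ell}.$$
The other direction is symmetric. □

**Corollary 6.2.** *Fix $\varepsilon\in(0,1/4]$. The $O(n^3)$ test of Wienöbst et al. [2022] approximates $\operatorname{dist}_\varepsilon$ within a factor $2^{O(n)}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates it within a factor $2^{o(n)}$.*

*Proof.* Output $0$ if the graphs are equivalent and $1$ otherwise. In the first case, the distance is zero. In the second, it is at least $\frac12(\varepsilon/2)^{2n}$ by Lemma 6.1(i), and at most $2n\varepsilon^2$ by Fact 2.2(iii) with $\Sigma'=I$. The lower bound follows from Theorem 5.5. □

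**Corollary 6.3.** *For fixed $\varepsilon\in(0,1/4]$ and $s\le1/(900\varepsilon^2)$, APPROX-MAG-EQUIVALENCE$(\varepsilon,s)$ is solvable in time $O(n^3)$.*

*Proof.* Answer no exactly if there is a conflict of length at most $\log_4(18n^3)$. If there is none, the distance is less than $1/n$ by Lemma 6.1(ii), as $\theta\le1/2$. If there is one, the distance is at least $n^{-O(1)}$ by Lemma 6.1(i). This exceeds $2^{-\sqrt n}$ for all but finitely many $n$, and the remaining instances can be tabulated.

It remains to find a shortest conflict. Lengths one and two are checked directly. For longer ones, we run a breadth-first search in the parent districts of Wienöbst et al. [2022]. Fix one of the graphs and a vertex $y$. Start from all $q\in Pa(y)$ that have a parent or sibling non-adjacent to $y$, and follow bidirected edges inside $Pa(y)$. A vertex at depth $d$ yields a conflict of length $d+3$ if it has a sibling $b$ with $b\leftrightarrow y$ in this graph and $b\to y$ in the other. This takes time $O(n^2)$ per vertex $y$. □

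## 7 RELATED PROBLEMS

One may also compare two MAGs by the largest absolute partial correlation that a matrix in $\mathcal M_\varepsilon$ of one graph assigns to an $m$-separation of the other. By Fact 2.2(ii), this quantity is at most $\sqrt{2\operatorname{dist}_\varepsilon}$. Each of our lower bounds on the distance exhibits such a partial correlation. Hence, Theorems 4.4 and 5.5 also hold for this measure, with different constants.

Lemmas 5.2 and 5.4 give a hardness result for a single graph as well. For fixed $\varepsilon\le1/4$, it is NP-hard to approximate the supremum of $|\sigma_{xb\cdot Q}|$ over $\mathcal M_\varepsilon(H)$ within a factor $2^{o(n)}$. Whether this supremum is zero is merely an $m$-separation query.

For DAGs, every conflict has length at most two. By Lemma 6.1(i), non-equivalent DAGs have distance at least $\varepsilon^4/32$, so the exact test also solves the approximate problem. In our hard instances, all adjacencies and unshielded colliders agree. The hardness therefore comes from the condition on discriminating paths.

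## 8 CONCLUSIONS

For Gaussian distributions within a fixed spectral distance $\varepsilon\le1/4$ of white noise, the constructive-SRC cannot be truncated to short paths without constant error. Unless $\mathrm P=\mathrm{NP}$, its yes/no answer is also the best polynomial-time estimate of the distance between two models, up to the constant in the exponent. The gap problem passes from cubic time to coNP-hardness at a fan-out of order $\varepsilon^{-2}$.

We did not optimize the constants $1/900$ and $20000$, and we do not know whether the transition has a sharp constant. Our hardness proof needs $\varepsilon\le1/4$ to keep the regression coefficients small, so larger neighborhoods remain open. Finally, our distance is a worst case over the parameters, and the distributions that we construct rely on exact cancellations. Whether approximate equivalence is hard for randomly chosen parameters is a question for further work.
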